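\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\Hy}{\mathbb H}
\newcommand{\X}{\mathcal X}
\newcommand{\Rec}{\mathcal R}
\newcommand{\LD}{{\rm L}}
\newcommand{\helly}{{\rm K}}
\newcommand{\dvc}{{\rm V}^*}
\newcommand{\MB}{{\rm MB}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\SOA}{{\rm SOA}}
\newcommand{\Maj}{{\rm Maj}}
\newcommand{\dep}{{\rm depth}}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Online Learning with Restricted Predictors:\\
The Fractional Dual Helly Number and\\ the Exact Price of a Wrong Label}
\author{Claude}
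\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many mistakes must a deterministic online learner make if it competes with a concept class $\C$ but may only use predictors from a class $\Hy$? Hanneke, Livni, and Moran (2021) proved the bound $O(\LD\helly\log\helly)$ for realizable sequences, where $\LD$ is the Littlestone dimension and $\helly$ is the dual Helly number.

We strengthen this theorem in two ways. We replace $\helly$ by its fractional relaxation $\kappa\le\helly$, which can equal $2$ while $\helly$ is arbitrarily large, and we drop realizability. A single deterministic learner using $\Hy$ makes at most
\[
\kappa k+O\!\left(\kappa\sqrt{k\,\LD\log\kappa}+\kappa\,\LD\log\kappa\right)
\]
mistakes on every sequence, where $k$ is the unknown number of mistakes of the best concept. The coefficient of $k$ is exactly optimal for \emph{every} pair $\C,\Hy$. The remainder has the optimal worst-case order for all $k$ up to $\kappa^{\Omega(\LD)}$.

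For proper learning we have $\kappa=\helly$, so the dual Helly number is precisely the optimal competitive ratio. We also show that the worst-case proper mistake bound is $\Theta(\helly k+\LD\helly\log\helly)$ for every $k\ge0$ and $\LD\ge10$. In particular, the logarithmic factor is needed even when $\Hy=\C$.
\end{abstract}

\section{Introduction}

An online learner is often required to commit, before each round, to a predictor of a prescribed form. This may be a member of the concept class $\C$, a small vote of such members, or an element of some other hypothesis class $\Hy$. \citet*{HLM21} studied the cost of this requirement when the labels agree with a concept in $\C$. Their main theorem bounds the number of mistakes by $O(\LD\helly\log\helly)$. Here $\LD$ is the dimension introduced by \citet{Lit88}, and $\helly$ is the strong consistency dimension \citep{BCGS02}, also called the dual Helly number \citep{BHMZ20}. The previous bound in these parameters was $\helly^{\LD}$ \citep{CF20}.

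That theorem can overestimate the optimal number of mistakes quadratically, and it gives no guarantee once a label is wrong. This leads to the following question.

\begin{framed}
\centering
Which quantity determines how well a deterministic learner\\ using $\Hy$ can compete with the best concept in $\C$?
\end{framed}

\paragraph{Online Classification with Wrong Labels.}
Two examples suggest an answer. Fix a point on which the concepts disagree, and let the adversary always contradict the learner at this point. The learner errs in every round, while some concept errs in at most half of the rounds. Next, let $\C=\Hy$ be the singletons on $q$ points, and let the adversary always give the label $0$ to the point chosen by the learner. Again the learner always errs, but now some concept errs in at most a $1/q$ fraction of the rounds.

In both cases the adversary draws from a set of examples that no hypothesis fits. What matters is how often a distribution on this set can make every concept err. We show that this quantity determines the competitive ratio for every Littlestone class and every hypothesis class.

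\subsection{Our Contribution}

We first describe the results informally. Definitions and formal statements are in Section~\ref{sec:results}.

\subsubsection*{Main Result I: A Fractional Mistake Bound for Arbitrary Sequences}

The number $\helly$ comes from a covering problem. Given a set of examples that no hypothesis fits, one must select few of them so that every concept errs on a selected example. Allowing fractional selections gives the \emph{fractional dual Helly number} $\kappa\le\helly$.

\begin{framed}
\begin{center}{\bf Main Result I (Theorem~\ref{thm:main})}\end{center}
\noindent A deterministic learner using $\Hy$ makes at most
$\kappa k+O(\kappa\sqrt{k\LD\log\kappa}+\kappa\LD\log\kappa)$
mistakes whenever some concept makes at most $k$ mistakes. The learner needs neither $k$ nor the number of rounds.
\end{framed}

For $k=0$ the bound is $O(\LD\kappa\log\kappa)$. This implies the main theorem of \citet{HLM21}, and can be smaller by a factor of order $\LD\log\LD$ (Remark~\ref{rem:gap}). Sparse majority votes have $\kappa=O(1)$, so their $O(\LD)$ bound for such votes is also a special case, and it now tolerates wrong labels (Corollary~\ref{cor:maj}).

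\paragraph{Earlier Bounds.}
For finite classes and correct labels, measuring hypotheses against a fraction of the concepts goes back to approximate fingerprints \citep{Ang90,Gav94}. The case $k=0$ of our bound is also close to the argument that \citet{HLM21} give for votes with a margin, although they do not formulate it for general $\Hy$.

With wrong labels and \emph{unrestricted} predictors, \citet{FHMM23} proved the bound $2k+O(\sqrt{k\LD}+\LD)$ for known $k$, improving on \citet{AL99}. Unrestricted predictors have $\kappa=2$, so Theorem~\ref{thm:main} contains this bound too. For intersection-closed classes, \citet{AC98} gave a noise-tolerant version of the Closure Algorithm, whose tolerable noise rate is optimal for several classes. Randomized proper learners face a different problem, since the adversary does not see the sampled predictor. In that model \citet{CM26} obtain $O(\LD\log T)$ expected mistakes on realizable sequences of length $T$.

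\paragraph{The Method.}
Our learner pairs each of its mistakes with a fictitious random example on which every concept errs with probability at least roughly $1/\kappa$. A potential function certifies that no concept does much better on the real examples than on the fictitious ones. A symmetry argument shows that some hypothesis in $\Hy$ is correct on all the examples that would force the potential to increase.

The potential uses the experts of \citet{BPS09} and the idea, due to \citet{ABDMNY21}, of chaining with fractional covers of a Littlestone class. We also draw on sequential symmetrization \citep{RST15}, algorithms derived from potentials \citep{RSS12}, quadratic offsets \citep{RS14}, and PAC-Bayesian chaining \citep{AB07}. We prove the estimate we need in full.

\subsubsection*{Main Result II: The Exact Price of a Wrong Label}

\begin{framed}
\begin{center}{\bf Main Result II (Theorems~\ref{thm:exact} and~\ref{thm:remainder})}\end{center}
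\noindent For every pair $\C,\Hy$ with $\LD<\infty$, the optimal mistake bound with $k$ wrong labels, divided by $k$, tends to $\kappa$. Both remainder terms in Main Result I are necessary in the worst case.
\end{framed}

Thus $\kappa$ characterizes each individual pair, including the leading constant. The upper and lower bounds agree within a factor $1+\eps$ as soon as $k$ exceeds a constant multiple of $\eps^{-2}\LD\log\kappa$.

\subsubsection*{Main Result III: Tight Bounds for Proper Learners}

The lower bound for the remainder uses a very large class $\Hy$, which makes it easy to keep $\helly$ small. This freedom disappears when $\Hy=\C$, because each hypothesis added to reduce $\helly$ also counts towards the Littlestone dimension. One might therefore hope for a better bound in the proper case. A separate construction rules this out.

\begin{framed}
\begin{center}{\bf Main Result III (Theorem~\ref{thm:proper})}\end{center}
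\noindent The optimal competitive ratio for deterministic proper learning of a Littlestone class is $\helly$. For $\LD\ge10$ and every $k\ge0$, the worst-case proper mistake bound is $\Theta(\helly k+\LD\helly\log\helly)$.
\end{framed}

The optimality statements for terms involving $\LD$ concern the worst case over classes. We do not determine the mistake bound of every pair for small $k$, and we make no claim about running time.

\section{Formal Definitions and Main Results}\label{sec:results}

\subsection{Definitions and Notation}

Let $\C$ and $\Hy$ be nonempty sets of functions $\X\to\{0,1\}$, with $|\C|\ge2$. An \emph{example} is a pair $z=(x,y)\in\X\times\{0,1\}$, and $\ell_f(z)=\ind[f(x)\ne y]$ is the loss of $f$ on $z$. A set of examples is \emph{$\Hy$-realizable} if some $h\in\Hy$ has loss zero on all of them, and \emph{$\Hy$-unrealizable} otherwise. All distributions in this paper have finite support. We write $\log u=\max\{\ln u,1\}$. Constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

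\paragraph{Online Learning.}
In round $t$, a \emph{learner using $\Hy$} chooses $h_t\in\Hy$ as a deterministic function of $z_1,\dots,z_{t-1}$, and then receives $z_t$. On a sequence $z_1,\dots,z_T$ put
\[
M=\sum_{t\le T}\ell_{h_t}(z_t),\qquad \OPT=\min_{c\in\C}\sum_{t\le T}\ell_c(z_t).
\]
For an integer $k\ge0$, let $\MB_k(\C,\Hy)$ be the supremum over $T$ of the best guarantee on $M$ that such a learner can give for sequences of length $T$ with $\OPT\le k$. The quantity bounded by \citet{HLM21} is $\MB_0(\C,\Hy)$.

\paragraph{Complexity Measures.}
The \emph{Littlestone dimension} $\LD=\LD(\C)$ is the largest depth of a complete binary tree, with instances at its internal nodes and labels $0,1$ on their outgoing edges, all of whose branches are $\C$-realizable. We set $\LD(\emptyset)=-1$. Every deterministic learner can be forced to make $\LD$ mistakes on a realizable sequence \citep{Lit88}. The \emph{dual VC dimension} $\dvc$ is the VC dimension of the family of functions $c\mapsto c(x)$ on $\C$, indexed by $x\in\X$.

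The \emph{dual Helly number} $\helly=\helly(\C,\Hy)$ is the least integer $q\ge2$ such that each $\Hy$-unrealizable set has a $\C$-unrealizable subset of size at most $q$. It is $\infty$ if there is no such integer. For a set $S$ of examples define
\[
\tau^*(S)=\inf\Big\{\sum_{z\in S}w(z)\;:\;\sum_{z\in S}w(z)\ell_c(z)\ge1\text{ for all }c\in\C\Big\},
\]
where $w:S\to[0,\infty)$ has finite support and $\inf\emptyset=\infty$. The \emph{fractional dual Helly number} is
\[
\kappa=\kappa(\C,\Hy)=\sup\{\tau^*(S):S\text{ is }\Hy\text{-unrealizable}\}.
\]
Weights in $\{0,1\}$ show that $\kappa\le\helly$. The set $\{(x,0),(x,1)\}$, for a point $x$ on which two concepts differ, shows that $\kappa\ge2$. Normalizing $w$ gives, for nonempty $S$,
\begin{equation}\label{eq:normal}
\frac1{\tau^*(S)}=\sup_{P\text{ on }S}\ \inf_{c\in\C}\ \E_{z\sim P}\,\ell_c(z).
\end{equation}
We abbreviate $\Lambda=\LD\log\kappa$.

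\paragraph{The SOA.}
For $V\subseteq\C$, let $\SOA_V(x)$ be the label $y$ maximizing $\LD(\{c\in V:c(x)=y\})$, with ties broken towards $0$. If $V\ne\emptyset$ and $\LD(V)<\infty$, then for every $x$,
\begin{equation}\label{eq:soa}
\LD(\{c\in V:c(x)\ne\SOA_V(x)\})<\LD(V)
\end{equation}
\citep{Lit88}. Indeed, two trees of depth $\LD(V)$ could otherwise be joined under a root labeled $x$.

\subsection{Summary of Main Results}

\begin{theorem}\label{thm:main}
If $\LD$ and $\kappa$ are finite, there is a learner using $\Hy$ such that, on every finite sequence,
\[
M\le\kappa\cdot\OPT+O\!\left(\kappa\sqrt{\OPT\cdot\LD\log\kappa}+\kappa\LD\log\kappa\right).
\]
In particular, $\MB_0(\C,\Hy)=O(\LD\kappa\log\kappa)$.
\end{theorem}

\begin{remark}\label{rem:gap}
Let $\C$ consist of the vectors in $\{0,1\}^{2d}$ with at most $d$ ones, and let $\Hy$ consist of all vectors except the all-ones vector. An $\Hy$-unrealizable set either gives both labels to some point, or labels all $2d$ points by $1$. In the latter case the smallest $\C$-unrealizable subset has size $d+1$, while the weights $w\equiv1/d$ are feasible. Hence $\LD=d$, $\helly=d+1$ and $\kappa=2$. The bound $O(\LD\helly\log\helly)$ is $O(d^2\log d)$, whereas Theorem~\ref{thm:main} gives the correct order $d$.
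\end{remark}

Let $\Maj(\C^p)$ be the class of majority votes of at most $p$ concepts, with repetitions allowed and ties broken towards $1$.

\begin{corollary}\label{cor:maj}
Suppose $\LD<\infty$ and $\eps\in(0,1]$. For some $p=O(\max\{\dvc,1\}/\eps^2)$, a learner using $\Maj(\C^p)$ satisfies
$M\le(2+\eps)\OPT+O(\sqrt{\OPT\cdot\LD}+\LD)$.
If all finite majority votes are allowed, the same holds with $2$ in place of $2+\eps$.
\end{corollary}

\begin{theorem}\label{thm:exact}
For all $\C,\Hy$ and $k\ge0$, we have $\MB_k(\C,\Hy)\ge\kappa(k+1)-1$. Consequently, if $\LD<\infty$, then
\[
\lim_{k\to\infty}\frac{\MB_k(\C,\Hy)}{k}=\kappa .
\]
If also $\kappa<\infty$, then $\MB_k(\C,\Hy)=\big(1+O(\sqrt{\Lambda/k})\big)\kappa k$ for all $k\ge\Lambda$.
\end{theorem}

\begin{theorem}\label{thm:remainder}
For all integers $q\ge2$, $d\ge24$ and $0\le k\le q^{d/8}$, there are finite classes $\C\subseteq\Hy$ with $\LD\le3d$ and $\kappa\le\helly\le q$ such that
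\[
\MB_k(\C,\Hy)= qk+\Theta\!\left(q\sqrt{kd\log q}+qd\log q\right).
\]
\end{theorem}

\begin{theorem}\label{thm:proper}
Every class satisfies $\kappa(\C,\C)=\helly(\C,\C)$. Moreover, for all integers $d\ge10$, $q\ge2$ and $k\ge0$,
\[
\sup\{\MB_k(\C,\C):\LD(\C)\le d,\ \helly(\C,\C)\le q\}=\Theta(qk+dq\log q).
\]
\end{theorem}

\subsection{The Results in Terms of Equivalence Queries}

In the model of \citet{Ang88}, the learner proposes hypotheses from $\Hy$ and receives counterexamples. Suppose that up to $k$ of the counterexamples may disagree with the target concept. Treating each counterexample as a round with a mistake, Theorem~\ref{thm:main} bounds their total number by $\kappa k+O(\kappa\sqrt{k\Lambda}+\kappa\Lambda)$.

The results also identify $1/\kappa$ as the critical rate of false counterexamples. If at most a $(1-\gamma)/\kappa$ fraction of the first $M$ counterexamples are false, Theorem~\ref{thm:detailed} below gives $M=O(\kappa\Lambda/\gamma^2)$. For any rate above $1/\kappa$, the adversary in the proof of Theorem~\ref{thm:exact} supplies arbitrarily many counterexamples within that rate.

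\section{The Mistake Bound for Competing with $\C$ Using $\Hy$}\label{sec:upper}

Throughout this section $\LD$ and $\kappa$ are finite, and $n_0=\lceil\kappa\Lambda\rceil$. Note that $n_0\ge2\LD\ge2$.

\subsection{A Potential for Pairs of Examples}

\begin{lemma}\label{lem:potential}
Let $J\ge0$ be an integer and $n=4^Jn_0$. There is a real function $\Phi_J$, defined on sequences $\omega=((z_s,z_s'))_{s\le m}$ of $m\le n$ pairs of examples, with the following properties.
\begin{enumerate}
\item[(i)] $\Phi_J$ is zero on the empty sequence.
\item[(ii)] If $m<n$, then $\Phi_J(\omega,(z,z'))+\Phi_J(\omega,(z',z))\le2\Phi_J(\omega)$ for all examples $z,z'$.
\item[(iii)] For every $c\in\C$, the numbers $\delta_s=\ell_c(z_s')-\ell_c(z_s)$ satisfy
\[
\sum_{s\le m}\delta_s\le2^{-J-2}\sum_{s\le m}\delta_s^2+100\cdot2^J\Lambda+\Phi_J(\omega).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_s,x_s'$ for the instances of $z_s,z_s'$.

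\emph{The experts.}
A string $a\in\{0,1,2\}^m$ defines classes $V_s$ and predictors $g_s=\SOA_{V_s}$, starting from $V_1=\C$. If $a_s=0$, put $V_{s+1}=V_s$. If $a_s=1$, keep the members of $V_s$ that disagree with $g_s$ at $x_s$. If $a_s=2$, do the same at $x_s'$. Let
\[
\delta_s(a)=\ell_{g_s}(z_s')-\ell_{g_s}(z_s)\in\{-1,0,1\}.
\]
The predictor $g_s$ depends only on the pairs and symbols with index less than $s$.

Let $\theta=\LD/(4n)\le1/4$. Let $\pi$ be the product distribution on strings in which each symbol is $1$ with probability $\theta$, is $2$ with probability $\theta$, and is $0$ otherwise. If $|a|$ is the number of nonzero symbols, then
\begin{equation}\label{eq:prior}
\pi(a)\ge\theta^{|a|}(1-2\theta)^n\ge\theta^{|a|}e^{-4\theta n}=\theta^{|a|}e^{-\LD}.
\end{equation}

\emph{The potential.}
For $0\le i\le J$ put $\lambda_i=2^{-i-2}$ and
\[
u_{i,s}(a,b)=\begin{cases}\lambda_i(\delta_s(a)-\delta_s(b))&\text{if }i<J,\\ \lambda_J\,\delta_s(a)&\text{if }i=J.\end{cases}
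\]
Then $|u_{i,s}|\le1/2$. Define
\[
W_i(\omega)=\sum_{a,b}\pi(a)\pi(b)\prod_{s\le m}\big(1+u_{i,s}(a,b)\big),
\qquad
\Phi_J(\omega)=\sum_{i=0}^J\frac{\ln W_i(\omega)}{\lambda_i}.
\]
Property (i) is immediate. When a pair is appended, $u_{i,m+1}$ does not depend on the new symbols $a_{m+1},b_{m+1}$, and it changes sign when the pair is reversed. Hence
\[
W_i(\omega,(z,z'))+W_i(\omega,(z',z))=2W_i(\omega),
\]
and (ii) follows from the concavity of the logarithm.

\emph{Approximating a concept at each scale.}
Fix $\omega$ and $c$. Call round $s$ \emph{bad} for $a$ if $g_s$ differs from $c$ at $x_s$ or at $x_s'$. For $0\le i\le J$, generate a random string symbol by symbol as follows. In a round that is not bad, set $a_s=0$. In a bad round, set $a_s=0$ with probability $1-4^{-i}$. With the remaining probability, set $a_s=1$ if $g_s(x_s)\ne c(x_s)$, and $a_s=2$ otherwise. Let $\nu_i$ be the distribution of this string.

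The concept $c$ stays in every $V_s$, so \eqref{eq:soa} gives $|a|\le\LD$ on the support of $\nu_i$. The expectation of $|a|$ is $4^{-i}$ times the expected number of bad rounds. Therefore
\begin{equation}\label{eq:bad}
\E_{a\sim\nu_i}[\text{number of bad rounds}]\le4^i\LD .
\end{equation}
Also $\nu_i(a)\le(4^{-i})^{|a|}$, and $4^{-i}/\theta=4^{J-i}\cdot4n_0/\LD\ge1$. By \eqref{eq:prior}, every $a$ in the support of $\nu_i$ satisfies
\begin{equation}\label{eq:density}
\ln\frac{\nu_i(a)}{\pi(a)}\le\LD r_i,
\qquad\text{where } r_i=r+(J-i)\ln4,\quad r=1+\ln\frac{4n_0}{\LD}.
\end{equation}
Since $n_0\le\frac32\kappa\Lambda$, we have $r\le1+\ln(6\kappa\log\kappa)\le4\log\kappa$.

\emph{Chaining.}
Put $\Delta_i=\E_{a\sim\nu_i}\sum_s\delta_s(a)$. For $i<J$, draw $a\sim\nu_i$ and $b\sim\nu_{i+1}$ independently. For $i=J$, draw $a\sim\nu_J$ and $b\sim\pi$ independently. By \eqref{eq:density}, the probability of any pair $(a,b)$ is at most $e^{2\LD r_i}\pi(a)\pi(b)$. Thus $W_i(\omega)\ge e^{-2\LD r_i}\,\E\prod_s(1+u_{i,s})$. Jensen's inequality, together with $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, gives
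\begin{equation}\label{eq:jensen}
\E\sum_su_{i,s}\le\E\sum_su_{i,s}^2+2\LD r_i+\ln W_i(\omega).
\end{equation}

For $i<J$, the left side is $\lambda_i(\Delta_i-\Delta_{i+1})$. Moreover, $u_{i,s}=0$ unless round $s$ is bad for $a$ or for $b$. So \eqref{eq:bad} gives
\[
\E\sum_su_{i,s}^2\le4\lambda_i^2(4^i+4^{i+1})\LD=\tfrac54\LD .
\]
For $i=J$, the left side is $\lambda_J\Delta_J$. Since $\delta_s(a)=\delta_s$ outside the bad rounds,
\[
\E\sum_su_{J,s}^2\le\lambda_J^2\Big(\sum_s\delta_s^2+4^J\LD\Big)\le\lambda_J^2\sum_s\delta_s^2+\tfrac54\LD .
\]
Divide \eqref{eq:jensen} by $\lambda_i$ and sum over $i$. The left sides telescope to $\Delta_0$. By \eqref{eq:bad} with $i=0$, we have $\sum_s\delta_s\le\Delta_0+2\LD$. Hence
\begin{align*}
\sum_s\delta_s-\lambda_J\sum_s\delta_s^2-\Phi_J(\omega)
&\le2\LD+2^{J+2}\LD\sum_{j\ge0}2^{-j}\Big(\frac54+2r+2j\ln4\Big)\\
&\le2^J\LD\,(12+16r+16\ln4)\ \le\ 100\cdot2^J\Lambda .\qedhere
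\end{align*}
\end{proof}

\subsection{The Algorithm and Its Analysis}

The learner works in epochs $J=0,1,2,\dots$. Epoch $J$ ends after $n=4^Jn_0$ mistakes. During this epoch, call a distribution $P$ on examples \emph{hard} if
\[
\E_{z\sim P}\,\ell_c(z)\ge p:=\frac{1-1/n}{\kappa}\qquad\text{for all }c\in\C .
\]
The learner keeps a \emph{record} $\Rec=((z_s,P_s))_{s\le m}$. It lists the examples on which the learner has erred in this epoch, each paired with a hard distribution. Define
\[
\Psi(\Rec)=\E\,\Phi_J\big(((z_s,Z_s'))_{s\le m}\big),\qquad\text{where the }Z_s'\sim P_s\text{ are independent.}
\]
This is a finite sum, so evaluating it involves no randomization. If $m<n$, call an example $z$ \emph{safe} for $\Rec$ if some hard $P$ satisfies $\Psi(\Rec,(z,P))\le\Psi(\Rec)$.

\begin{lemma}\label{lem:safe}
For every record of length less than $n$, the set $S$ of examples that are not safe is $\Hy$-realizable.
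\end{lemma}

\begin{proof}
Suppose not. Then $S\neq\emptyset$ and $1/\tau^*(S)\ge1/\kappa>p$. By \eqref{eq:normal}, there is a hard distribution $P$ supported on $S$. If $Z,Z'\sim P$ are independent, then $(Z,Z')$ and $(Z',Z)$ have the same distribution. So Lemma~\ref{lem:potential}(ii) gives
\[
\E_{Z\sim P}\,\Psi(\Rec,(Z,P))\le\Psi(\Rec).
\]
Some example in the support of $P$ is therefore safe, which contradicts the definition of $S$.
\end{proof}

The algorithm makes each of its choices according to a rule fixed in advance.

\begin{framed}
\noindent
0. Set $J=0$ and let $\Rec$ be empty\\
1. For $t=1,2,\dots$\\
2. \quad Choose $h_t\in\Hy$ that is correct on every example not safe for $\Rec$\\
3. \quad Receive the next example $z$\\
4. \quad If $h_t$ errs on $z$\\
5. \qquad Choose a hard $P$ with $\Psi(\Rec,(z,P))\le\Psi(\Rec)$, and append $(z,P)$ to $\Rec$\\
6. \qquad If $\Rec$ has length $4^Jn_0$, increase $J$ by one and empty $\Rec$
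\end{framed}

Step 2 is possible by Lemma~\ref{lem:safe}. Step 5 is possible because $h_t$ errs only on safe examples.

\begin{theorem}\label{thm:detailed}
On every finite sequence, this algorithm satisfies $M\le\kappa\cdot\OPT+404\sqrt{Mn_0}$.
\end{theorem}

\begin{proof}
Assume $M\ge1$, and fix a concept $c$ attaining $\OPT$. Consider the last record $\Rec$ of epoch $J$, and let $m\le n=4^Jn_0$ be its length. By Lemma~\ref{lem:potential}(i) and Step 5, we have $\Psi(\Rec)\le0$. Put $k_J=\sum_{s\le m}\ell_c(z_s)$ and $\lambda=2^{-J-2}$.

Apply Lemma~\ref{lem:potential}(iii) to the pairs $(z_s,Z_s')$, use $\delta_s^2\le\ell_c(z_s)+\ell_c(Z_s')$, and take expectations. This gives
\[
(1-\lambda)\sum_{s\le m}\E\,\ell_c(Z_s')\le(1+\lambda)k_J+100\cdot2^J\Lambda .
\]
Each $P_s$ is hard, so the sum on the left is at least $pm$. Thus $pm-k_J\le\lambda(pm+k_J)+100\cdot2^J\Lambda$. It follows that
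\[
pm\le k_J+2\lambda pm+100\cdot2^J\Lambda ;
\]
this is trivial if $k_J>pm$, and follows from the preceding inequality otherwise. Multiply by $\kappa$, and use $m-1\le\kappa pm\le n$ and $\kappa\Lambda\le n_0$:
\[
m\le\kappa k_J+1+2^{J-1}n_0+100\cdot2^Jn_0\le\kappa k_J+101\cdot2^Jn_0 .
\]
Let $J^*$ be the epoch of the last mistake. Since $\sum_Jk_J\le\OPT$, summing over epochs yields
\[
M\le\kappa\cdot\OPT+202\cdot2^{J^*}n_0 .
\]
If $J^*\ge1$, epoch $J^*-1$ was completed, so $M\ge4^{J^*-1}n_0$. Hence $2^{J^*}n_0\le2\sqrt{Mn_0}$, as required. If $J^*=0$, then $M\le n_0$, and so $M\le\sqrt{Mn_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $A,b\ge0$, the inequality $M\le A+b\sqrt M$ implies $\sqrt M\le\sqrt A+b$, and therefore $M\le A+b\sqrt A+b^2$. Take $A=\kappa\cdot\OPT$ and $b=404\sqrt{n_0}$, and recall that $n_0\le\frac32\kappa\LD\log\kappa$.
\end{proof}

\subsection{Application to Majority Votes}

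The following argument is the fractional form of the one that \citet{HLM21} use to bound the dual Helly number of majority votes. Its sparsification step is due to \citet{MY16}.

\begin{proof}[Proof of Corollary~\ref{cor:maj}]
Let $S$ be a nonempty set of examples with $\tau^*(S)>2+\eps$. By \eqref{eq:normal} and Lemma~\ref{lem:standard}(a), there is a distribution $\mu$ on $\C$ such that
\[
\E_{c\sim\mu}\,\ell_c(z)\le\frac1{2+\eps}\le\frac12-\frac\eps6\qquad\text{for all }z\in S.
\]
Apply Lemma~\ref{lem:standard}(b) to the functions $c\mapsto c(x)$, with accuracy $\eps/7$. We obtain a list of $p=O(\max\{\dvc,1\}/\eps^2)$ concepts of which fewer than half err on any given $z\in S$. So $S$ is $\Maj(\C^p)$-realizable, and $\kappa(\C,\Maj(\C^p))\le2+\eps$. For the class of all finite majority votes this applies with every $\eps$, giving $\kappa=2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

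\section{Optimality of the Coefficient and of the Remainder}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $n<\kappa(k+1)$ be a positive integer, and choose an $\Hy$-unrealizable set $S$ with $\tau^*(S)>n/(k+1)$. In each of $n$ rounds, the adversary presents an example from $S$ on which the current hypothesis errs.

Suppose every concept erred at least $k+1$ times on this sequence. Giving each example its multiplicity divided by $k+1$ as weight would then show $\tau^*(S)\le n/(k+1)$, a contradiction. Hence $\OPT\le k$ and $\MB_k(\C,\Hy)\ge n$. This proves the lower bound, also when $\kappa=\infty$. The other claims follow by combining it with Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remainder}]
The upper bound follows from Theorem~\ref{thm:main} once $\LD\le3d$ and $\helly\le q$ are established. For the construction, put
\[
D=d\ln q,\qquad u=\tfrac18\max\{\sqrt{kD},D\},\qquad n=\lfloor q(k+u)\rfloor .
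\]
Since $16\le D\le8q^{d/8}$, we have $2\le u\le q^{d/8}$. Hence $n+1\le3q^{1+d/8}\le q^{d/4}$.

Draw $q^d$ independent uniform words from $[q]^n$. We claim that with positive probability both of the following hold.
\begin{enumerate}
\item[(a)] Every $a\in[q]^n$ agrees with some drawn word in at most $k$ coordinates.
\item[(b)] Any prescription of values on $2d$ coordinates is matched by fewer than $4d$ drawn words.
\end{enumerate}
For (a), write $n=q(k+u')$ with $0<u'\le u$. By Lemma~\ref{lem:standard}(d), a uniform word agrees with a fixed $a$ in exactly $k$ coordinates with probability at least
\[
\frac1{n+1}\exp\Big(-\frac{2u'^2}{k+u'}\Big)\ge\frac1{n+1}\exp\Big(-\frac{2u^2}{k+u}\Big)\ge\frac{e^{-D/4}}{n+1}\ge q^{-d/2}.
\]
So (a) fails with probability at most $q^n\exp(-q^{d/2})<1/2$. Property (b) fails with probability at most
$(nq)^{2d}(q^d\cdot q^{-2d})^{4d}\le q^{d^2/2+2d-4d^2}<1/2$.
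This proves the claim. Fix words with both properties.

Let $\X=[n]\times[q]$, and call $\{i\}\times[q]$ the $i$th column. Let $\C$ contain the concept $(i,j)\mapsto\ind[w_i=j]$ for each drawn word $w$. Let $\Hy$ contain all functions with at least one $1$ in every column. An $\Hy$-unrealizable set either gives both labels to a point or labels a whole column by $0$. Hence $\helly\le q$.

To bound $\LD$, consider a learner that predicts $0$ on all points not yet seen to be positive, until it has made $2d$ mistakes. By (b), fewer than $4d$ concepts then remain, and the learner follows the majority of the consistent ones. Thus $\LD\le2d+\log_2(4d)\le3d$.

Finally, in round $i\le n$ the adversary picks $a_i$ with $h_i(i,a_i)=1$, and presents $((i,a_i),0)$. The learner errs $n$ times, and (a) gives $\OPT\le k$. So $\MB_k(\C,\Hy)\ge n\ge qk+qu/2$.
\end{proof}

\section{Tight Bounds for Proper Learning}

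The main step towards Theorem~\ref{thm:proper} is the following construction.

\begin{proposition}\label{prop:construction}
For every sufficiently large even integer $R$, and $Q=2^{16R}$, there is a finite class $\C$ with $\LD(\C)\le10$ and $\helly(\C,\C)\le12Q$ that has the following property. An adversary can force any proper learner to err in every round of a realizable sequence of length $\frac R2\lfloor Q/12\rfloor$.
\end{proposition}

The adversary will descend a tree, forcing $\Omega(Q)$ mistakes at each of $\Omega(R)$ nodes. Each node has its own $Q$ instances, but only $2^{-j}Q$ of them are relevant to a given descendant $j$ levels below it. Two extra points in each concept ensure that unrealizability can be certified along a single path. The geometric decay then keeps the certificate of size $O(Q)$.

\subsection{The Construction}

We identify concepts with subsets of $\X$. Put $m=4R$ and $\Gamma=\{0,\dots,2^m-1\}^3$, so that $Q=2^{4m}$ and $|\Gamma|=2^{12R}$. For $0\le i\le m$, a \emph{node of depth $i$} is a class of $\Gamma$ under coordinatewise congruence modulo $2^i$. Ordered by inclusion, the nodes form a tree in which each internal node has eight children.

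For each node $v$ of depth at most $R$, create two blocks of instances,
\[
U_v=\{v\}\times\Gamma\times\mathbb Z_{2^m},\qquad B_v=\{v\}\times\Gamma .
\]
Let $U=\bigcup_vU_v$ and $B=\bigcup_vB_v$, and let $\X$ be their disjoint union. There are at most $2\cdot8^R$ such nodes. Thus $|U_v|=Q$, $|B|\le Q$ and $|\X|\le Q^2$.

\paragraph{Traces.}
Draw $\xi,\sigma_0,\dots,\sigma_R,b_0,\dots,b_R$ independently and uniformly from $\Gamma$. Let $v_i$ be the node of depth $i$ containing $\xi$, and put
\[
u_i=\big(v_i,\ \sigma_i,\ \langle\sigma_i,\lfloor\xi/2^i\rfloor\rangle\bmod2^m\big)\in U_{v_i},
\]
where the floor is taken coordinatewise. For $0\le i\le R$, the \emph{random trace of level $i$} is the set
\[
T_i=\{u_0,\dots,u_i\}\cup\{(v_0,b_0),\dots,(v_i,b_i)\}.
\]
We say that it \emph{ends at} $v_i$. It contains one point from each of the two blocks of every node on the path from the root to $v_i$.

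For a node $v$ of depth $i\le R$, let $D_v$ consist of $B$ and of all points that occur in some possible trace ending at $v$. For $0\le j\le i$, the node $v$ determines $\lfloor\xi/2^{i-j}\rfloor$ modulo $2^j$. Given $v$ and $\sigma_{i-j}$, the last coordinate of $u_{i-j}$ is therefore fixed modulo $2^j$. So $u_{i-j}$ has at most $2^{-j}Q$ possible values, and
\begin{equation}\label{eq:Dv}
|D_v|\le Q+\sum_{j\ge0}2^{-j}Q=3Q.
\end{equation}
For $A\subseteq\X$, put $p(v,A)=\Pr[\xi\in v,\ T_i\cap A=\emptyset]$. This depends on $A$ only through $A\cap D_v$.

For each $0\le i\le R$, independently sample $N_i=3Q\cdot8^R\cdot2^{R-i}$ traces of level $i$. There are at most $6\cdot2^{20R}$ sampled traces in all.

\begin{lemma}\label{lem:sample}
If $R$ is large enough, then with positive probability the following statements hold for every node $v$ of depth $i\le R$ and every $A\subseteq\X$.
\begin{enumerate}
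\item[(a)] If $N_i\,p(v,A)\ge3Q$, then some sampled trace ends at $v$ and avoids $A$.
\item[(b)] If $N_i\,p(v,A)<3Q$, then at most $9Q$ sampled traces end strictly below $v$ and avoid $A\cap D_v$.
\item[(c)] Each point lies in at most $Q$ sampled traces.
\item[(d)] Any two sampled traces share at most three points.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v$ and $A$. Statement (a) fails with probability at most $e^{-3Q}$. For (b), suppose a trace ends below $v$ and avoids $A\cap D_v$. Its level-$i$ part ends at $v$ and lies in $D_v$, so this part avoids $A$. The expected number of traces counted in (b) is thus at most $p(v,A)\sum_{j>i}N_j\le N_i\,p(v,A)<3Q$. By Lemma~\ref{lem:standard}(c), statement (b) fails with probability at most $e^{-3Q}$. Both statements depend only on $(v,A\cap D_v)$, and by \eqref{eq:Dv} there are at most $2\cdot8^R\cdot2^{3Q}$ such pairs. The total failure probability tends to zero.

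A given point lies in a random trace with probability at most $2^{-12R}$. Its expected number of sampled traces is at most $6\cdot2^{8R}\le Q/4$. By Lemma~\ref{lem:standard}(c), statement (c) fails with probability at most $Q^2e^{-Q/2}$.

For (d), condition on one trace and on the vector $\xi$ of another. The at most $2R+2$ points of the second trace are then independent, and each lies in the first trace with probability at most $2^{-12R}$. So (d) fails with probability at most $36\cdot2^{40R}(2R+2)^4\,2^{-48R}$, which also tends to zero.
\end{proof}

\paragraph{Concepts.}
Fix a sample satisfying Lemma~\ref{lem:sample}. Each sampled trace $t$, ending at a node $v$, contributes concepts to $\C$ as follows. If $v$ has depth $R$, it contributes $t$ itself. Otherwise it contributes all sets
\[
t\cup\{b,b'\},\qquad b\in B_w,\quad b'\in B_{w'},\quad w\ne w'\text{ children of }v.
\]
These concepts are \emph{based on} $t$ and \emph{located at} $v$. We call $b,b'$ the \emph{extra points}.

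For $v$ of depth at most $R$, let $F_v$ be the union of the blocks $B_w$ over all nodes $w$ that are siblings of $v$ or of an ancestor of $v$. Then
\begin{equation}\label{eq:fence}
\text{every concept that is not located at or below $v$ meets $F_v$.}
\end{equation}
Indeed, if the concept is located at a strict ancestor of $v$, one of its extra points lies in $F_v$. Otherwise its path leaves the path to $v$ at some first node $w$, and its trace contains a point of $B_w\subseteq F_v$.

\subsection{The Littlestone Dimension and the Dual Helly Number}

\begin{lemma}\label{lem:params}
The class $\C$ satisfies $\LD(\C)\le10$ and $\helly(\C,\C)\le12Q$.
\end{lemma}

\begin{proof}
Consider a learner that predicts $0$ on all points not yet seen to be positive, until it has found eight positive points. The trace of any consistent concept contains at least six of them. Two such traces share at least four points, so by Lemma~\ref{lem:sample}(d) the trace is determined. From then on the learner predicts $1$ exactly on this trace and on the known positive points, and makes at most two more mistakes. Hence $\LD(\C)\le10$.

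Now let $S$ be $\C$-unrealizable. We find an unrealizable subset of size at most $12Q$.

\emph{Case 1: all labels in $S$ are $0$.}
Let $A$ be the set of instances in $S$, so that every concept meets $A$. Among the nodes of depth at most $R$ with $F_v\subseteq A$, choose a deepest one, $v$. Such a node exists, since the root qualifies. If $v$ has depth less than $R$, then at least two of its children $w$ have $B_w\not\subseteq A$, since otherwise a child would qualify. Whatever the depth of $v$, a sampled trace that ends at $v$ and avoids $A$ would therefore yield a concept avoiding $A$. So there is no such trace, and by Lemma~\ref{lem:sample}(a) the hypothesis of Lemma~\ref{lem:sample}(b) holds.

Let $A'$ consist of $A\cap D_v$ and of one point of $A$ from each trace that is counted in (b) and meets $A$. Then $|A'|\le3Q+9Q$. We check that every concept meets $A'$. Suppose that $c$, based on $t$, avoids $A\cap D_v$. Since $F_v\subseteq A\cap D_v$, statement \eqref{eq:fence} shows that $c$ is located at or below $v$. Any extra points of $c$ lie in $D_v$, so it is $t$ that meets $A$, and it does so outside $D_v$. Hence $t$ does not end at $v$. It is thus counted in (b), and it meets $A'$.

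\emph{Case 2: $S$ contains an example $(x,1)$.}
Choose this example with $x\in U$ if possible. If $x\in B_w$ for a node $w$ other than the root, let $v$ be the parent of $w$. Otherwise let $v$ be the root. Form $S'\subseteq S$ from
\begin{itemize}
\item the example $(x,1)$ and all examples of $S$ with instance in $D_v$;
\item for each sampled trace $t$ containing $x$, one example of $S$ with instance in $U$ that the indicator of $t$ misclassifies, if there is one.
\end{itemize}
By \eqref{eq:Dv} and Lemma~\ref{lem:sample}(c), $|S'|\le1+6Q+Q\le12Q$.

Suppose that $c$, based on $t$, is consistent with $S'$. It misclassifies some $(x',y')\in S$, and necessarily $x'\notin D_v$. In particular $x'\in U$. Since $c$ and $t$ coincide on $U$, the second item shows that $x\notin t$. So $x$ is an extra point of $c$. This means that $x\in B$ and that $t$ ends at $v$. By the choice of $x$, the set $S$ has no positive example with instance in $U$. Hence $y'=0$ and $x'\in t\subseteq D_v$, a contradiction.
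\end{proof}

\subsection{The Adversary}

\begin{proof}[Proof of Proposition~\ref{prop:construction}]
By Lemma~\ref{lem:params}, it remains to give the adversary's strategy. The adversary uses only the label $0$. It maintains a node $v$ and a set $A$ that contains every point presented so far. For each node $w$ of depth at most $m$, define
\[
\phi(w)=4^{\dep(w)}\Pr[\xi\in w,\ T_R\cap A=\emptyset].
\]
The probability refers to a fresh random trace. Always $\phi(w)\le2^{-\dep(w)}$.

There are $R/2$ phases. After $j$ phases, the following will hold:
\begin{enumerate}
\item[(I1)] $\phi(v)\ge4^{-j}$, and consequently $\dep(v)\le2j\le R$;
\item[(I2)] $\phi(w)\le\phi(v)$ for every $w$ below $v$;
\item[(I3)] $A$ is disjoint from all blocks $U_w$ and $B_w$ with $w$ at or below $v$.
\end{enumerate}
These hold for $j=0$ when $v$ is the root and $A=\emptyset$.

At the start of a phase, the adversary adds $F_v$ to $A$. This does not change $\phi$ at or below $v$, and it preserves (I3). It then plays $\lfloor Q/12\rfloor$ rounds. By \eqref{eq:fence}, every concept contains a point of $F_v\cup U_v$. In each round the adversary takes such a point of the learner's concept, presents it with label $0$, and adds it to $A$.

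We claim that these rounds reduce $\phi(v)$ by a factor of at most $2$. Let $i=\dep(v)$, and condition on the event $\{\xi\in v,\ T_R\cap A=\emptyset\}$, with $A$ as it is just before these rounds. By (I3), this event does not involve $\sigma_i$. So $\sigma_i$ remains uniform and independent of $\xi$. By (I2), the conditional probability that $\xi$ lies in any given node of depth $i+l$ is at most $4^{-l}$.

Take two independent copies $(\xi,\sigma_i,u_i)$ and $(\xi',\sigma_i',u_i')$ from the conditional distribution. For $u_i=u_i'$ to hold we need $\sigma_i=\sigma_i'$, which has probability $2^{-3m}$. We also need
\[
\langle\sigma_i,(\xi-\xi')/2^i\rangle\equiv0\pmod{2^m}.
\]
The event $\xi=\xi'$ has probability at most $4^{-(m-i)}\le2^{-m}$. Otherwise, let $i+l$ be the depth of the deepest node containing both vectors. A given value of $l$ has probability at most $4^{-l}$. For this value, $(\xi-\xi')/2^i$ is $2^l$ times an integer vector with an odd coordinate, so the congruence has probability $2^{l-m}$. Altogether,
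\[
\Pr[u_i=u_i']\le2^{-3m}\Big(2^{-m}+\sum_{l\ge0}4^{-l}2^{l-m}\Big)=\frac3Q .
\]
By the Cauchy--Schwarz inequality, \emph{every} subset of $U_v$ of size at most $Q/12$ contains $u_i$ with conditional probability at most $\sqrt{(Q/12)(3/Q)}=1/2$. This proves the claim, however the learner plays.

At the end of the phase, the adversary replaces $v$ by a node strictly below $v$ that maximizes $\phi$. One of the eight children of $v$ has $\phi$-value at least $\frac48\phi(v)$, so (I1) is restored. Property (I2) holds by maximality. Property (I3) holds because all newly added points lie in $F_v\cup U_v$ for the old node $v$.

After the last phase, (I1) gives
\[
p(v,A)\ge4^{-\dep(v)}\phi(v)\ge4^{-R}\cdot2^{-R}=8^{-R}.
\]
By Lemma~\ref{lem:sample}(a), some sampled trace ends at $v$ and avoids $A$. By (I3), the concepts based on this trace also avoid $A$. So the sequence is realizable, and the learner has erred in every round.
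\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
We know that $\kappa(\C,\C)\le\helly(\C,\C)$. For the converse, assume $\kappa<\infty$ and let $S$ be $\C$-unrealizable. Since $\tau^*(S)<\infty$, the set $S$ has a finite unrealizable subset, and hence a minimal one, $S'$. For each $z\in S'$, some concept errs on $z$ and on no other member of $S'$. Every feasible weighting of $S'$ thus has $w(z)\ge1$ for all $z\in S'$. So $|S'|=\tau^*(S')\le\kappa$, which proves $\helly\le\kappa$.

The upper bound $O(qk+dq\log q)$ follows from Theorem~\ref{thm:main}. The singletons on $q$ points have $\LD=1$ and $\helly=q$, so Theorem~\ref{thm:exact} gives the lower bound $qk$. Since $\MB_k\ge\MB_0$, it remains to find an admissible class with $\MB_0(\C,\C)=\Omega(dq\log q)$.

If $q$ is below a sufficiently large universal constant, take the class $\{0,1\}^d$, which has $\LD=d$ and $\helly=2$. Otherwise take the largest even $R$ with $12\cdot2^{16R}\le q$. Then $Q=\Omega(q)$ and $R=\Omega(\log q)$. Form the product of $\lfloor d/10\rfloor$ copies of the class in Proposition~\ref{prop:construction}, on disjoint domains. Its Littlestone dimension is at most $d$, since the copies can be learned separately. A set of examples is unrealizable only if its part in some copy is, so the dual Helly number is at most $12Q\le q$. A proper hypothesis restricts to a concept in each copy. Playing the copies one after another therefore forces $\lfloor d/10\rfloor\cdot\frac R2\lfloor Q/12\rfloor=\Omega(dq\log q)$ mistakes.
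\end{proof}

\appendix

\section{Standard Tools}

Parts (a) and (b) below are used only for Corollary~\ref{cor:maj}.

\begin{lemma}\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(a)] If $\LD(\C)<\infty$ and $S$ is a nonempty set of examples, then
\[
\inf_{\mu\text{ on }\C}\ \sup_{z\in S}\ \E_{c\sim\mu}\,\ell_c(z)=\sup_{P\text{ on }S}\ \inf_{c\in\C}\ \E_{z\sim P}\,\ell_c(z),
\]
where $\mu$ and $P$ range over finitely supported distributions.
\item[(b)] Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of VC dimension at most $d$, where $d\ge1$. For every finitely supported distribution $\mu$ and every $\eps\in(0,1]$, there is a list of $O(d/\eps^2)$ points on which the average of each $f\in\mathcal F$ is within $\eps$ of $\E_\mu f$.
\item[(c)] If $Y$ is a sum of independent indicator variables, then $\Pr[Y\ge y]\le e^{2\E Y-y}$.
\item[(d)] If $Y$ is binomial with parameters $n$ and $p\in(0,1)$, and $k\in\{0,\dots,n\}$, then
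\[
\Pr[Y=k]\ge\frac1{n+1}\exp\Big(-\frac{(k-np)^2}{np(1-p)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the finite-support minimax theorem for Littlestone games \citep[Corollary~7]{HLM21}. It applies because the functions $\ell_c$ on $S$ form a class of Littlestone dimension at most $\LD(\C)$. Part (b) is the $\eps$-approximation theorem \citep{Tal94}. Part (c) is Markov's inequality for $e^Y$, since $\E e^Y\le e^{(e-1)\E Y}$.

For (d), put $a=k/n$. The value $k$ is a mode of the binomial distribution with parameters $n$ and $a$, so it has probability at least $1/(n+1)$ under that distribution. Changing the parameter from $a$ to $p$ multiplies this probability by $e^{-nI}$, where
\[
I=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}\le\frac{(a-p)^2}{p(1-p)}
\]
by the inequality $\ln x\le x-1$.
\end{proof}

\end{document}
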